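# Two-sided bounds for weighted linear least-squares problems with semidefinite weight components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Sporre bounded the multiplier vector of an augmented system whose constraint matrix has full row rank and whose leading block ranges over the nonnegative combinations of fixed positive semidefinite matrices. They asked whether their bound is sharp. We show that it can exceed the supremum by an arbitrarily large factor, already for a convex quadratic program with three variables. We replace it by a nonincreasing sequence of explicit bounds that converges to the supremum. If $k$ is the nullity of the constraint matrix, the first bound is within a factor $\kappa_k<3.6^k$ of the supremum, and the $q$th has relative error at most $C_k/q$, where the constants depend on $k$ alone. For these bounds, $\kappa_k$ is optimal up to a factor $0.72$, and the order $1/q$ is optimal when $k\ge2$. The first bound is exact for the weight matrices of interior methods for convex quadratic programming.

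**Key words.** weighted least-squares problem, quadratic programming, interior method, mixed discriminant, stable polynomial

**AMS subject classifications.** 65F20, 65F35, 65K05, 15A45

## 1. Introduction

This paper concerns the size of the vector $\pi(\alpha)$ in the augmented system

$$
\begin{pmatrix} M(\alpha)&A^T\\ A&0\end{pmatrix}\begin{pmatrix} r(\alpha)\\ \pi(\alpha)\end{pmatrix}=\begin{pmatrix} g\\0\end{pmatrix},\qquad M(\alpha)=\sum_{i=1}^t\alpha_iM_i. \tag{1.1}
$$

Here $A$ is an $m\times n$ matrix of full row rank with $1\le m<n$, the matrices $M_i$ are symmetric positive semidefinite, and $\alpha\ge0$. When $M(\alpha)$ is nonsingular, $\pi(\alpha)$ minimizes $\|M(\alpha)^{-1/2}(A^T\pi-g)\|_2$. We write $k=n-m$ and study

$$
\chi=\sup_{\alpha\in\mathcal A}\|\pi(\alpha)\|,
$$

where $\mathcal A$ is the set of $\alpha\ge0$ for which the matrix in (1.1) is nonsingular. These assumptions, and the assumption $\mathcal A\neq\emptyset$, hold throughout.

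For diagonal weights, Dikin [4] expressed the solution as a convex combination of finitely many basic solutions. The resulting condition measure was studied by Stewart [15] and O'Leary [14], among others, and it governs the linear programming algorithm of Vavasis and Ye [17]. Forsgren [5] treated diagonally dominant weights; see also Wei [18]. In these cases the weights are generated by matrices of rank one, and the supremum is known exactly.

Forsgren and Sporre [6, Theorem 5.1] allowed generators of any rank. They split each $M_i$ into terms of rank one and optimized over the splitting, obtaining an explicit bound $\chi\le\beta$ in the Euclidean norm. They left open whether their bounds are sharp [6, sections 3 and 6]. We know of no later improvement for generators of higher rank.

We show that $\beta/\chi$ is unbounded even for $n=3$ and $m=1$. We then recover $\chi$ from numbers $\gamma_q$, each a finite maximum of norms of ratios of polynomial coefficients. Our main result, Theorem 6.1, states that in any norm

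$$
\chi\le\cdots\le\gamma_2\le\gamma_1\le\kappa_k\chi,\qquad \gamma_q\le\Big(1+\frac{C_k}{q}\Big)\chi,
$$

and that $\gamma_1\le\beta$ in the Euclidean norm. The constants $\kappa_k$ and $C_k$ depend only on $k$. In particular, they are unaffected by the conditioning, the ranks and the number of the matrices $M_i$.

Enclosing a rational function by ratios of coefficients is a familiar device in the theory of the Bernstein form. There, degree elevation gives convergence with constants that depend on the coefficients; see Hamadneh et al. [9]. We multiply by powers of the denominator itself, in the spirit of Handelman's work on eventual positivity [10], and this makes the estimates independent of the data. When the denominator is a power of a linear form, comparing coefficients with values is a question about the positive polarization constants of Janson [11].

Section 2 collects the results that we quote. The bounds are defined in section 3, the first is reversed in section 4, and convergence is proved in section 5. Section 6 contains the main theorem, its application to quadratic programming, and the answer to the sharpness question. A probability estimate is deferred to the appendix.

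**1.1. Motivation.** Consider minimizing $\frac12x^THx+c^Tx$ subject to $Ax=b$ and $x\ge0$, with $H\succeq0$. At a strictly feasible point, a primal-dual interior method solves a system (1.1) with leading block $H+D$, where $D$ is a positive diagonal matrix determined by the iterate; see [6, section 1.1]. The counterpart of the condition measure of linear programming is therefore

$$
\sup_D\|(A(H+D)^{-1}A^T)^{-1}A(H+D)^{-1}\|. \tag{1.2}
$$

It is shown in [6] that (1.2) is finite. Corollary 6.2 gives its value as a finite maximum.

**1.2. Notation.** The norm on $\mathbb R^m$ is arbitrary unless it carries a subscript. The columns of the $n\times k$ matrix $Z$ are an orthonormal basis for the null space of $A$, and

$$
B=(AA^T)^{-1}A,\qquad S_i=Z^TM_iZ,\qquad S(\alpha)=\sum_i\alpha_iS_i.
$$

Then $\mathcal A=\{\alpha\ge0:S(\alpha)\succ0\}$, a set that contains every $\alpha>0$, and

$$
\pi(\alpha)=B\big(g-M(\alpha)ZS(\alpha)^{-1}Z^Tg\big). \tag{1.3}
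$$

It follows that

$$
p(\alpha)=\det S(\alpha)\qquad\text{and}\qquad f(\alpha)=p(\alpha)\pi(\alpha)
$$

are homogeneous polynomials of degree $k$, the second with values in $\mathbb R^m$.

The coefficient of $\alpha^d=\prod_i\alpha_i^{d_i}$ in a polynomial $h$ is written $[h]_d$. The unit vectors are $e_i$. For a vector $x$ and an index set $L$, we put $x(L)=\sum_{i\in L}x_i$.

## 2. Background

Let $\mathcal U$ be the set of matrices $U=(U_1\ \cdots\ U_t)$ in which $U_i$ has full column rank and $U_iU_i^T=M_i$. For $U\in\mathcal U$, let $\mathcal J(U)$ consist of the sets $J$ of $k$ column indices for which $Z^TU_J$ is nonsingular. The *type* of $J$ is the vector $d(J)$ whose $i$th entry counts the columns taken from $U_i$. Our starting point is Forsgren's extension of Dikin's formula.

**Theorem 2.1** (see [5, Theorem 3.1] and [6, Proposition 3.4]). *For $U\in\mathcal U$ and $\alpha\in\mathcal A$, with sums over $J\in\mathcal J(U)$,*

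$$
p(\alpha)=\sum_J\alpha^{d(J)}\det(Z^TU_J)^2,\qquad
M(\alpha)ZS(\alpha)^{-1}=\sum_J\frac{\alpha^{d(J)}\det(Z^TU_J)^2}{p(\alpha)}\,U_J(Z^TU_J)^{-1}.
$$

In this notation, the bound of [6, Theorem 5.1] is

$$
\beta=\frac{\|g\|_2}{\sigma_m(A)}\min_{U\in\mathcal U}\max_{J\in\mathcal J(U)}\|(Z^TU_J)^{-T}U_J^T\|_2, \tag{2.1}
$$

where $\sigma_m(A)$ is the smallest singular value of $A$.

Up to normalization, the coefficients of $p$ are mixed discriminants. They can be estimated from below by the following inequality of van der Waerden type.

**Theorem 2.2** (Gurvits [7, Corollary 2.5]). *If $T_1,\dots,T_k$ are positive definite $k\times k$ matrices and $h(x)=\det\sum_jx_jT_j$, then*

$$
[h]_{(1,\dots,1)}\ge\frac{k!}{k^k}\inf\{h(x):x>0,\ x_1\cdots x_k=1\}.
$$

Call a nonnegative integer random vector $X$ *stable* if its generating function $\mathbb E z^X$ is a homogeneous polynomial that does not vanish when all $z_i$ have positive imaginary part. We need four properties of such vectors.

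**Theorem 2.3** (Borcea, Brändén, and Liggett [2]; Jogdeo and Samuels [12]). *Let $X$ be stable.*

(a) *Each $X(L)$ is distributed as a sum of independent Bernoulli variables. Its probabilities are log-concave, its support is an interval of integers, and its mean is a median whenever the mean is an integer.*

(b) *Conditioning on an event $X_v=j$ of positive probability preserves stability.*

(c) *If $L$ and $L'$ are disjoint, nondecreasing functions of $X(L)$ and of $X(L')$ have nonpositive covariance.*

(d) *If $v\notin L$, the law of $X(L)$ given $X_v=j$ is stochastically nonincreasing in $j$.*

*Proof.* By polarization, $X$ is the vector of block sums of a homogeneous strongly Rayleigh measure; see [2, section 4]. Part (a) follows because the generating polynomial of $X(L)$ has only real zeros, the statement on the median being from [12]. Part (b) follows from closure of stability under differentiation and setting a variable to zero. Part (c) is negative association. Part (d) is the stochastic domination of consecutive truncations [2, Theorem 4.19], applied to the coordinates outside block $v$. ∎

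## 3. Control points

For an integer $q\ge1$, let $\mathcal E_q=\{d:[p^q]_d>0\}$. Define the *control points* and the associated bound by

$$
\pi_d=\frac{[p^{q-1}f]_d}{[p^q]_d}\quad(d\in\mathcal E_q),\qquad
\gamma_q=\max\{\|\pi_d\|:d\in\mathcal E_q,\ |\operatorname{supp}d|\le2k\}. \tag{3.1}
$$

The entries of $d\in\mathcal E_q$ sum to $kq$, so $d$ determines $q$. For $q=1$ the restriction on the support is vacuous, and there are at most $\binom{k+t-1}{k}$ control points.

No factorization of the $M_i$ enters (3.1). The first lemma shows that, whichever factorization is chosen, the control points for $q=1$ are averages of basic solutions.

**Lemma 3.1.** *We have $f(\alpha)=\sum_{d\in\mathcal E_1}[p]_d\,\alpha^d\pi_d$. In the Euclidean norm, $\gamma_1\le\beta$.*

*Proof.* Fix $U\in\mathcal U$ and let $P_J=U_J(Z^TU_J)^{-1}Z^T$. By (1.3) and Theorem 2.1,

$$
[p]_d=\sum_{d(J)=d}\det(Z^TU_J)^2,\qquad [f]_d=\sum_{d(J)=d}\det(Z^TU_J)^2B(I-P_J)g.
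$$

Thus $[f]_d=0$ for $d\notin\mathcal E_1$, and for $d\in\mathcal E_1$ the point $\pi_d$ is a convex combination of vectors $B(I-P_J)g$.

The matrix $P_J$ is idempotent and is neither $0$ nor $I$, so $\|I-P_J\|_2=\|P_J\|_2$; see [16]. Hence

$$
\|B(I-P_J)\|_2\le\|(Z^TU_J)^{-T}U_J^T\|_2/\sigma_m(A). \tag{3.2}
$$

Maximizing over $J$ and minimizing over $U$ gives $\gamma_1\le\beta$. ∎

We shall also use a dual description of $\pi(\alpha)$. For $\alpha\in\mathcal A$ and $y\in\mathbb R^m$ there is a unique $x$ with

$$
Ax=y,\qquad Z^TM(\alpha)x=0. \tag{3.3}
$$

Since $r(\alpha)$ lies in the range of $Z$, this $x$ satisfies $y^T\pi(\alpha)=x^T(g-M(\alpha)r(\alpha))=g^Tx$. This description explains why supports of size $2k$ suffice in (3.1).

**Lemma 3.2.** *For every $q\ge1$, $\chi\le\gamma_{q+1}\le\gamma_q$.*

*Proof.* Repeated multiplication of the identity of Lemma 3.1 by $p$ gives

$$
p(\alpha)^{q-1}f(\alpha)=\sum_{d\in\mathcal E_q}[p^q]_d\,\alpha^d\pi_d. \tag{3.4}
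$$

For $d\in\mathcal E_{q+1}$ it follows that $[p^{q+1}]_d\,\pi_d=\sum_a[p]_a[p^q]_{d-a}\pi_{d-a}$, where $a\in\mathcal E_1$ and $d-a\in\mathcal E_q$. So $\pi_d$ is a convex combination of points $\pi_{d-a}$ with $\operatorname{supp}(d-a)\subseteq\operatorname{supp}d$. This proves $\gamma_{q+1}\le\gamma_q$.

Let $\alpha\in\mathcal A$. Choose $y$ of dual norm one with $y^T\pi(\alpha)=\|\pi(\alpha)\|$, and let $x$ solve (3.3). By adding one index at a time so that the rank increases, we find $L\subseteq\operatorname{supp}\alpha$ with $|L|\le k$ and $\sum_{i\in L}S_i\succ0$. By Carathéodory's theorem for cones, the vector $\sum_{i\notin L}\alpha_iZ^TM_ix\in\mathbb R^k$ is a nonnegative combination of at most $k$ of its terms.

Keeping the weights in $L$ unchanged, we obtain $\alpha'\in\mathcal A$ with at most $2k$ nonzero entries for which the same $x$ solves (3.3). Therefore

$$
\|\pi(\alpha)\|=g^Tx=y^T\pi(\alpha')\le\|\pi(\alpha')\|.
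$$

Dividing (3.4) by $p^q$ at $\alpha'$ expresses $\pi(\alpha')$ as a convex combination of points $\pi_d$ with $\operatorname{supp}d\subseteq\operatorname{supp}\alpha'$. Hence $\chi\le\gamma_q$ for every $q$. ∎

A single generator of higher rank causes no loss at all.

**Proposition 3.3.** *If at most one of $S_1,\dots,S_t$ has rank greater than one, then $\gamma_1=\chi$.*

*Proof.* Suppose that $\operatorname{rank}S_i\le1$ for $i<t$. Each $d\in\mathcal E_1$ then has $d_i\in\{0,1\}$ for $i<t$, and these entries determine $d_t$. Given $d$, put $\alpha_i=\lambda^{2d_i-1}$ for $i<t$ and $\alpha_t=1$. As $\lambda\to\infty$, we have $\alpha^a/\alpha^d\to0$ for every other $a\in\mathcal E_1$. Thus $\pi(\alpha)\to\pi_d$, and $\|\pi_d\|\le\chi$. Lemma 3.2 gives the opposite inequality. ∎

## 4. Reversal of the first bound

In general a control point need not be a limit of solutions. It is, however, a signed combination of solutions, and the size of that combination can be controlled by

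$$
\kappa_k=\frac1{k!}\sum_{j=1}^k\binom kj j^k. \tag{4.1}
$$

The first values are $1,3,9$. Let $\omega=0.2784\ldots$ solve $\omega e^{1+\omega}=1$. With $z=1+\omega$, the inequality $x\le e^{zx-1}/z$ gives

$$
\sum_j\binom kj\Big(\frac jk\Big)^k\le\Big(\frac{1+e^z}{ez}\Big)^k=e^{\omega k}.
$$

Consequently,

$$
\kappa_k\le e^{\omega k}k^k/k!<\omega^{-k}<3.6^k. \tag{4.2}
$$

The next proof combines the scaling of Gurvits and Samorodnitsky [8] with the inclusion–exclusion identity behind Ryser's formula for the permanent.

**Proposition 4.1.** *We have $\gamma_1\le\kappa_k\chi$.*

*Proof.* Let $d\in\mathcal E_1$, and let $i_1,\dots,i_k$ list each index $i$ exactly $d_i$ times. For $x\in\mathbb R^k$ and $\epsilon\ge0$, put

$$
F(x)=f\Big(\sum_jx_je_{i_j}\Big),\qquad T_j=S_{i_j}+\epsilon I,\qquad h_\epsilon(x)=\det\sum_jx_jT_j.
$$

With $d!=\prod_id_i!$, the coefficients of $x_1\cdots x_k$ in $F$ and $h_0$ are $d!\,[f]_d$ and $d!\,[p]_d$. By continuity, $\|f\|\le\chi p$ on the closed orthant. Hence $\|F(x)\|\le\chi h_\epsilon(x)$ for $x\ge0$.

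Let $\epsilon>0$. Since $h_\epsilon(x)\ge(\epsilon\sum_jx_j)^k$, the infimum in Theorem 2.2 is attained at some $\bar x$. With $T=\sum_j\bar x_jT_j$, the optimality conditions say that the numbers $\bar x_j\operatorname{tr}(T^{-1}T_j)$ are equal. They sum to $k$, so each is one.

For $L\subseteq\{1,\dots,k\}$, let $\bar x^L$ agree with $\bar x$ on $L$ and vanish elsewhere. The matrix $T^{-1}\sum_{j\in L}\bar x_jT_j$ has nonnegative eigenvalues and trace $|L|$. The arithmetic–geometric mean inequality gives

$$
h_\epsilon(\bar x^L)\le(|L|/k)^k\,h_\epsilon(\bar x).
$$

The only monomial of degree $k$ containing every variable is $x_1\cdots x_k$, and $\bar x_1\cdots\bar x_k=1$. Therefore $d!\,[f]_d=\sum_L(-1)^{k-|L|}F(\bar x^L)$. By Theorem 2.2,

$$
d!\,\|[f]_d\|\le\chi\,h_\epsilon(\bar x)\sum_j\binom kj\Big(\frac jk\Big)^k\le\kappa_k\,\chi\,[h_\epsilon]_{(1,\dots,1)}.
$$

Letting $\epsilon\to0$ gives $\|\pi_d\|\le\kappa_k\chi$. ∎

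Tridiagonal examples show that this constant is nearly attained. They also limit the speed at which $\gamma_q$ can converge.

**Proposition 4.2.** *Let $R_{k,q}$ be the supremum of $\gamma_q/\chi$ over all problems (1.1) with $n-m=k$ and $\chi>0$. Then*

$$
R_{k,1}\ge(1-\omega)\kappa_k>0.72\,\kappa_k,\qquad R_{k,q}\ge1+\frac{k-1}{2q}.
$$

*Proof.* Take $m=1$ and $t=k$, and number the coordinates of $\mathbb R^n$ from $0$ to $k$. Put $\sigma=\sum_i\alpha_i$ and $\ell_j=k\alpha_j-c\sigma$, with $c$ to be chosen. Let

$$
A=e_0^T,\qquad g=\epsilon^{-k}e_k,\qquad M(\alpha)=\sigma I-\epsilon\sum_{j=1}^k\ell_j\,(e_{j-1}e_j^T+e_je_{j-1}^T).
$$

For small $\epsilon>0$, every $M_i$ is positive definite. With $Z=(e_1\ \cdots\ e_k)$, the $(1,k)$ entry of $S(\alpha)^{-1}$ is $\epsilon^{k-1}\ell_2\cdots\ell_k/p$. Hence (1.3) gives $f=\ell_1\cdots\ell_k$. As $\epsilon\to0$, the coefficients of $p$ tend to those of $\sigma^k$, and $\chi$ tends to the maximum of $|f|$ on the simplex $\{\alpha\ge0:\sigma=1\}$.

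First let $c=\omega$. For $y\ge0$ we have $|y-\omega|\le e^{y-1-\omega}$. For $y\ge\omega$ this is the inequality $x\le e^{x-1}$, and for $y\le\omega$ it follows from $\omega=e^{-1-\omega}$. So $|f|\le e^{-\omega k}$ on the simplex. On the other hand,

$$
\pi_{(1,\dots,1)}\to\frac{[f]_{(1,\dots,1)}}{k!}=\frac{k^k}{k!}\sum_{j=0}^k(-\omega)^j\prod_{i=0}^{j-1}\Big(1-\frac ik\Big)\ge(1-\omega)\frac{k^k}{k!},
$$

because the terms alternate in sign and decrease in size. The first claim follows from (4.2).

Next let $c=0$. The maximum of $f$ on the simplex is one, and

$$
\pi_{(q,\dots,q)}\to k^k\,\frac{(kq-k)!}{((q-1)!)^k}\,\frac{(q!)^k}{(kq)!}=\prod_{i=0}^{k-1}\Big(1-\frac i{kq}\Big)^{-1}\ge1+\frac{k-1}{2q}.\qquad∎
$$

## 5. Convergence of the bounds

By Lemma 3.1, $\pi(\alpha)$ is the expectation of $\pi_X$ for a random type $X$. The control point $\pi_d$ is the corresponding expectation when $q$ independent types are conditioned to have sum $d$. We shall show that this conditioning is close to a change of $\alpha$.

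Such comparisons go back to the conditional limit theorems for exponential families of Diaconis and Freedman [3]. The difficulty here is that the law of $X$ may be arbitrarily close to degenerate, while the estimate must be uniform. We handle this by choosing coordinates along a spanning tree.

Given a rooted tree on $\{1,\dots,t\}$, let $L_v$ consist of $v$ and its descendants. Sums and products over $v$ omit the root. The following lemma is proved in the appendix.

**Lemma 5.1.** *Let $d\in\mathbb Z^t$, and let $Y$ be a random vector with mean zero such that $Y+d$ is stable. For every rooted tree on $\{1,\dots,t\}$,*

$$
\Pr(Y=0)\ge c_t\prod_v\big(1+\operatorname{Var}Y(L_v)\big)^{-1/2},
$$

*where $c_t>0$ depends only on $t$.*

We can now establish the rate of convergence.

**Proposition 5.2.** *There is a constant $C_k$, depending only on $k$, such that $\gamma_q\le(1+C_k/q)\chi$ for all $q\ge1$.*

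*Proof.* Proposition 4.1 covers $q=1$. Let $q\ge2$, and let $d\in\mathcal E_q$ have at most $2k$ nonzero entries. Deleting the $M_i$ with $d_i=0$ leaves $\pi_d$ unchanged, keeps $\mathcal A$ nonempty, and does not increase $\chi$. Since the case $t=1$ is trivial, we may assume $2\le t\le2k$. Below, $C$ denotes positive constants that depend only on $k$.

*Step 1: a law with mean $d/q$.* For $\alpha>0$, give $a\in\mathcal E_1$ the probability $[p]_a\alpha^a/p(\alpha)$. A random vector $X$ with this law satisfies

$$
\mathbb Ez^X=\det\sum_iz_iT_i,\qquad T_i\succeq0,\qquad\sum_iT_i=I, \tag{5.1}
$$

with $T_i=\alpha_iS(\alpha)^{-1/2}S_iS(\alpha)^{-1/2}$. Let $X^1,\dots,X^q$ be independent copies of $X$, and put $Y=\sum_jX^j-d$. Then

$$
\mathbb E\big[\pi_{X^1}\mathbf 1_{Y=0}\big]=\pi_d\Pr(Y=0),\qquad
\big\|\mathbb E[e^{\theta^TX}\pi_X]\big\|\le\chi\,\mathbb Ee^{\theta^TX}\quad(\theta\in\mathbb R^t). \tag{5.2}
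$$

The first relation follows from (3.1) and Lemma 3.1. The second is the bound $\|\pi\|\le\chi$ at the weights $\alpha_ie^{\theta_i}$.

As a function of $y$, with $\alpha_i=e^{y_i}$, the expression $\log p(\alpha)-y^Td/q$ is smooth and bounded below by $q^{-1}\log[p^q]_d$. Its gradient, which is $\mathbb EX-d/q$, therefore tends to zero along some sequence. Pass to a subsequence on which the $T_i$ converge. The limiting law is supported in $\mathcal E_1$, satisfies (5.1) and (5.2), and has mean $d/q$. From now on $X$ has this law.

The matrix $\sum_iz_iT_i$ is nonsingular when all $\operatorname{Im}z_i>0$, since its imaginary part is then positive definite. Hence $Y+d$ is stable, and $\mathbb EY=0$.

*Step 2: tree coordinates.* Put $w_{ij}=\operatorname{tr}(T_iT_j)\ge0$, so that $\sum_jw_{ij}=\operatorname{tr}T_i$ and $\sum_{i,j}w_{ij}=k$. Differentiating $\log\det\sum_ie^{s\theta_i}T_i$ twice at $s=0$ gives

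$$
\operatorname{Var}(\theta^TX)=\sum_{i<j}w_{ij}(\theta_i-\theta_j)^2. \tag{5.3}
$$

For $G=\sum_je^{\mathrm i\theta_j}T_j$ we have $|\det G|^2\le\exp(\operatorname{tr}GG^*-k)$. That is,

$$
|\mathbb Ee^{\mathrm i\theta^TX}|\le\exp\Big(-\sum_{i<j}w_{ij}\big(1-\cos(\theta_i-\theta_j)\big)\Big). \tag{5.4}
$$

Choose a spanning tree of maximum weight in the complete graph with weights $w_{ij}$, and choose a root. Let $w_v$ be the weight of the edge from $v$ to its parent. Every edge leaving $L_v$ has weight at most $w_v$, since otherwise an exchange would give a heavier tree. By (5.3), $\operatorname{Var}X(L_v)\le t^2w_v$. Lemma 5.1 now gives

$$
\Pr(Y=0)\ge C^{-1}\prod_v(1+qw_v)^{-1/2}. \tag{5.5}
$$

For $a\in\mathcal E_1$ and $u\in\mathbb R^{t-1}$, define

$$
\xi_v(a)=a(L_v)-d(L_v)/q,\qquad V(u)=\sum_vw_vu_v^2,\qquad\psi(u)=\mathbb Ee^{\mathrm iu^T\xi(X)}.
$$

Then

$$
|\xi_v(a)|\le k,\qquad\mathbb E\xi(X)=0,\qquad\mathbb E(u^T\xi(X))^2\le CV(u). \tag{5.6}
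$$

Let $\Omega\subset\mathbb R^{t-1}$ be the cube centered at the origin whose side is the period of the cosine, and let $du$ be normalized Lebesgue measure on it. On $\Omega$ we have $1-\cos u_v\ge u_v^2/5$. For $\theta=\sum_vu_v\mathbf 1_{L_v}$, the entries of $\theta$ at $v$ and at its parent differ by $u_v$. Keeping only the tree edges in (5.4), we obtain

$$
|\psi(u)|\le e^{-V(u)/5},\qquad u\in\Omega. \tag{5.7}
$$

*Step 3: Fourier inversion.* Put

$$
h(a)=\frac{\Pr(a+X^2+\dots+X^q=d)}{\Pr(Y=0)},\qquad\Lambda(u)=\frac{\psi(u)^{q-1}}{\Pr(Y=0)}.
$$

Then $\mathbb Eh(X)=1$, and $\pi_d=\mathbb E[h(X)\pi_X]$ by (5.2).

The vector $\xi(a)+\sum_{j\ge2}\xi(X^j)$ lists the sums of $a+\sum_{j\ge2}X^j-d$ over the sets $L_v$. The latter vector is integral and its entries add up to zero, so it vanishes exactly when all these sums do. Hence

$$
h(a)=\int_\Omega e^{\mathrm iu^T\xi(a)}\Lambda(u)\,du. \tag{5.8}
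$$

By (5.7) and $q-1\ge q/2$, both $|\psi|^{q-1}$ and $qV|\psi|^{q-1}$ are at most $20e^{-qV/20}$. The integral of this function over $\Omega$ is at most $C\prod_v(1+qw_v)^{-1/2}$. The product cancels against (5.5), leaving

$$
\int_\Omega|\Lambda|\,du\le C,\qquad\int_\Omega V|\Lambda|\,du\le C/q. \tag{5.9}
$$

*Step 4: a change of weights.* Let

$$
h_0=\operatorname{Re}\int_\Omega\Lambda\,du,\qquad\eta=\operatorname{Re}\int_\Omega\mathrm iu\,\Lambda\,du.
$$

By (5.9), $\|\eta\|_\infty\le C$. By (5.9) and the Cauchy–Schwarz inequality, $V(\eta)\le C/q$. Applying $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ in (5.8), and then (5.6) and (5.9), gives

$$
\mathbb E\big|h(X)-h_0-\eta^T\xi(X)\big|\le C/q.
$$

Since $\mathbb Eh(X)=1$ and $\mathbb E\xi(X)=0$, this implies $|h_0-1|\le C/q$. Moreover $|\eta^T\xi(X)|\le C$, so

$$
\mathbb E\big|e^{\eta^T\xi(X)}-1-\eta^T\xi(X)\big|\le C\,\mathbb E(\eta^T\xi(X))^2\le C/q.
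$$

Thus $\mathbb E|h(X)-e^{\eta^T\xi(X)}|\le C/q$ and $\mathbb Ee^{\eta^T\xi(X)}\le1+C/q$. The exponent is affine in $X$, so the second relation of (5.2) applies and yields

$$
\|\pi_d\|\le\chi\,\mathbb Ee^{\eta^T\xi(X)}+\frac Cq\gamma_1\le\Big(1+\frac Cq\Big)\chi+\frac Cq\gamma_1.
$$

Proposition 4.1 completes the proof. ∎

## 6. The supremum and the sharpness question

Together, the preceding sections give our main result.

**Theorem 6.1.** *Let $A$ be an $m\times n$ matrix of full row rank with $1\le m<n$, let $k=n-m$, and let $g\in\mathbb R^n$. Let $M_1,\dots,M_t$ be symmetric positive semidefinite with $\sum_iZ^TM_iZ\succ0$. For any norm on $\mathbb R^m$, let*

$$
\chi=\sup\{\|\pi(\alpha)\|:\alpha\ge0,\ Z^TM(\alpha)Z\succ0\},
$$

*with $\pi(\alpha)$ given by (1.1). Let $\gamma_q$ and $\kappa_k$ be given by (3.1) and (4.1).*

(i) *The bounds satisfy $\chi\le\cdots\le\gamma_2\le\gamma_1\le\kappa_k\chi$, and $\kappa_k<3.6^k$.*

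(ii) *There is a constant $C_k$, depending only on $k$, such that $\gamma_q\le(1+C_k/q)\chi$ for all $q$. In particular,*

$$
\chi=\lim_{q\to\infty}\ \max_{\substack{d\in\mathcal E_q\\|\operatorname{supp}d|\le2k}}\frac{\|[p^{q-1}f]_d\|}{[p^q]_d}.
$$

(iii) *If at most one $Z^TM_iZ$ has rank greater than one, then $\chi=\gamma_1$.*

(iv) *In the Euclidean norm, $\gamma_1$ is at most the Forsgren–Sporre bound (2.1).*

*For no $k$ can $\kappa_k$ in (i) be replaced by $0.72\,\kappa_k$. For $k\ge2$, the order $1/q$ in (ii) cannot be improved.*

*Proof.* Part (i) follows from Lemma 3.2, Proposition 4.1 and (4.2). Parts (ii), (iii) and (iv) follow from Proposition 5.2, Proposition 3.3 and Lemma 3.1, respectively. The final assertions follow from Proposition 4.2. ∎

Both $\pi(\alpha)$ and $\pi_d$ are linear in $g$, and $\mathcal E_q$ does not depend on $g$. Maximizing over $g$ in a unit ball therefore gives (i)–(iii) for the solution operators in any induced norm.

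Parts (i)–(iii) also cover weights that are not inverted. Let $W(\alpha)=\sum_i\alpha_iW_i$ with $W_i\succeq0$, and put $G=(A^T\ \ {-g})$. Apply the theorem to the generators $G^TW_iG$, the constraint matrix $e_{m+1}^T$ and the right-hand side $(y^T\ 0)^T$. By (3.3), the multiplier is $y^T(AW(\alpha)A^T)^{-1}AW(\alpha)g$. Maximizing over $y$ in the dual unit ball gives (i)–(iii) for $(AW(\alpha)A^T)^{-1}AW(\alpha)g$, with $p=\det(AW(\alpha)A^T)$ and $k=m$.

We now return to quadratic programming, where the control points are the multipliers of equality-constrained subproblems. For $F\subseteq\{1,\dots,n\}$, let

$$
K_F=\begin{pmatrix}H_{FF}&A_F^T\\A_F&0\end{pmatrix}.
$$

If $K_F$ is nonsingular, let $\Pi_F$ be the $m\times n$ matrix that maps $g$ to the last $m$ entries of $K_F^{-1}(g_F^T\ 0)^T$.

**Corollary 6.2.** *Let $H$ be symmetric positive semidefinite, and let $A$ be as in Theorem 6.1. In any induced norm, with $D$ ranging over the positive definite diagonal matrices,*

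$$
\sup_D\|(A(H+D)^{-1}A^T)^{-1}A(H+D)^{-1}\|=\max_{F:\ \det K_F\ne0}\|\Pi_F\|.
$$

*Proof.* Take $M_i=e_ie_i^T$ for $i\le n$ and $M_{n+1}=H$. The function $\pi$ is continuous on $\mathcal A$ and homogeneous of degree zero. So $\chi$ is unchanged if we require $\alpha>0$ and $\alpha_{n+1}=1$.

The determinant of the matrix in (1.1) equals $(-1)^m\det(AA^T)p(\alpha)$. With $\alpha_{n+1}=1$, its coefficient of $\prod_{i\notin F}\alpha_i$ is $\det K_F$. The same expansion applies to the numerators in Cramer's rule for $\pi(\alpha)$, and it gives the numerators in Cramer's rule for $\Pi_Fg$. Thus the control points for $q=1$ are exactly the vectors $\Pi_Fg$. Apply Theorem 6.1(iii) and maximize over $g$. ∎

With this formula, the question of Forsgren and Sporre can be settled within their own application.

**Proposition 6.3.** *For $s\ge2$, let*

$$
A=(1\ \ 1\ \ s^{-2}),\qquad u=e_1-s^2A^T,\qquad v=e_3/s,\qquad H=uu^T+vv^T.
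$$

*Let $M_i=e_ie_i^T$ for $i\le3$ and $M_4=H$. Then, for every $g$ and in the Euclidean norm,*

$$
\chi=\gamma_1\le\sqrt2\,s^2\|g\|_2,\qquad\beta\ge s^3\|g\|_2.
$$

*Proof.* On the plane $Ax=1$ we have $x^THx=(x_1-s^2)^2+x_3^2/s^2$, which is strictly convex there. By the argument for (3.3), $\Pi_F^T$ minimizes this function among the points of the plane supported in $F$. The seven nonempty sets $F$ give the five points

$$
e_1,\qquad e_2,\qquad s^2e_3,\qquad(s^2,\ 1-s^2,\ 0)^T,\qquad\frac{s^2}{s^2+1}(2,\ 0,\ 1-s^2)^T.
$$

Each has norm at most $\sqrt2s^2$. Corollary 6.2 and Theorem 6.1(iii) give the first claim.

Now let $U\in\mathcal U$. A pair $J$ belongs to $\mathcal J(U)$ exactly when the equations $Ax=1$, $U_J^Tx=0$ have a unique solution. That solution is $x=(B(I-P_J))^T$. By (3.2), it suffices to find such a pair with $\|x\|_2\ge s^3$.

The columns of $U$ are $\pm e_1,\pm e_2,\pm e_3$ and those of $(u\ v)Q$ for some orthogonal $Q$. One column of $Q$ has its first entry at least as large in modulus as its second. So $U$ has a column that is a nonzero multiple of $u+\lambda e_3$ with $|\lambda|\le1/s$. On the plane, its equation is $x_1+\lambda x_3=s^2$.

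If $\lambda\ne0$, pair this column with $\pm e_1$, which gives $x_3=s^2/\lambda$. If $\lambda=0$, pair it with $\pm e_2$, which gives $x_3=s^2(1-s^2)$. In both cases $|x_3|\ge s^3$. ∎

The same example, with $Z^T$ as constraint matrix and $W_i=M_i$, shows that the bound (3.2) of [6] is not sharp within any constant factor either. Indeed, let $P=M(\alpha)ZS(\alpha)^{-1}Z^T$. Since $m=1$ and $I-P=A^TB(I-P)$,

$$
\|S(\alpha)^{-1}Z^TM(\alpha)\|_2=\|P\|_2=\|I-P\|_2=\|A\|_2\|B(I-P)\|_2\le\sqrt2s^2\|A\|_2.
$$

The right-hand side of that bound is at least $s^3\|A\|_2$.

## 7. Summary

Splitting semidefinite weights into terms of rank one can create basic solutions far larger than any weighted least-squares solution, and no choice of splitting need avoid them. Averaging the basic solutions of each type removes this defect. It gives a bound within a factor $\kappa_k$ of the supremum, and the bound is exact for the weights of convex quadratic programming. Multiplying numerator and denominator by powers of the determinant gives bounds that converge to the supremum at the rate $1/q$, uniformly over all problems with the same $k$.

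When two or more of the reduced generators $Z^TM_iZ$ have rank greater than one, our exact formula is a limit and not a finite maximum. The constant $C_k$ produced by the proof is large, and we do not know whether it can be chosen polynomial in $k$.

## Appendix. The probability of the mean

We prove Lemma 5.1 by conditioning on one coordinate at a time while keeping all tail probabilities bounded below. This strategy is taken from the generalized Gurvits lemma of Karlin, Klein, and Oveis Gharan [13, Proposition 5.1]. Here second moments are followed along the tree as well. For background on coefficients of stable polynomials, see also [1].

Say that $Y$ is *$\epsilon$-balanced* if $Y+d$ is stable, the entries of $Y$ sum to zero, and $\Pr(Y(L)\ge0)\ge\epsilon$ for every $L$. Taking complements gives $\Pr(Y(L)\le0)\ge\epsilon$ too. The effect of one conditioning is as follows.

**Lemma A.1.** *Let $Y$ be $\epsilon$-balanced with $\epsilon>0$, and fix $v$.*

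(a) $\Pr(Y_v=0)\ge\frac\epsilon6(1+\mathbb EY_v^2)^{-1/2}$.

(b) $\mathbb E[Y(L)^2\mid Y_v=0]\le\epsilon^{-1}\mathbb EY(L)^2$ *for every $L$.*

(c) *Conditioned on $Y_v=0$, the vector $Y$ is $\epsilon^2$-balanced.*

*Proof.* (a) Let $a_j=\Pr(Y_v=j)$, and let $j_0$ be a mode. The support is an interval that meets both closed half-lines, so it contains $0$. By log-concavity, $\Pr(Y_v\ge j)/a_j$ is nonincreasing on the support. If $j_0\le0$, this gives $a_0\ge\epsilon a_{j_0}$. The case $j_0\ge0$ is symmetric.

With $\sigma^2=\mathbb EY_v^2$, the interval $[-2\sigma,2\sigma]$ has probability at least $3/4$ and contains at most $4\sigma+1$ integers. Hence

$$
a_{j_0}\ge\frac{3}{4(4\sigma+1)}\ge\frac1{6\sqrt{1+\sigma^2}}.
$$

(b) Let $\phi$ be nonnegative and monotone. The function $j\mapsto\mathbb E[\phi(Y(L))\mid Y_v=j]$ is monotone by Theorem 2.3(d), applied to $L$ or to its complement. So it is at least its value at zero on one of the events $Y_v\ge0$ and $Y_v\le0$. Therefore

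$$
\mathbb E\phi(Y(L))\ge\epsilon\,\mathbb E[\phi(Y(L))\mid Y_v=0].
$$

Add the cases $\phi(x)=\max(x,0)^2$ and $\phi(x)=\min(x,0)^2$.

(c) Stability is preserved by Theorem 2.3(b). It suffices to consider sets $L$ with $v\notin L$. Let $L'$ be the complement of $L\cup\{v\}$, and let $E$ be the event that $Y(L)\ge0$ and $Y(L')\le0$. By Theorem 2.3(c), $\Pr(E)\ge\epsilon^2$.

When $Y_v=0$, the two conditions defining $E$ coincide. Let $\rho$ be their common conditional probability. By Theorem 2.3(d),

$$
\Pr(Y(L)\ge0\mid Y_v=j)\le\rho\quad(j\ge0),\qquad\Pr(Y(L')\le0\mid Y_v=j)\le\rho\quad(j\le0).
$$

Thus $\Pr(E\mid Y_v=j)\le\rho$ for every $j$ in the support, and $\rho\ge\epsilon^2$. ∎

*Proof of Lemma 5.1.* By Theorem 2.3(a), $Y$ is $\frac12$-balanced. Condition successively on $Y_v=0$ for the $t-1$ vertices other than the root, taking children before parents. By Lemma A.1(c), every law encountered is $\epsilon$-balanced with $\epsilon=2^{-2^t}$.

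When $v$ is reached, the coordinates of its descendants are already zero, so $Y_v=Y(L_v)$. By Lemma A.1(b), its conditional second moment is at most $\epsilon^{-t}\operatorname{Var}Y(L_v)$, where the variance refers to the original law. By Lemma A.1(a), the conditional probability that $Y_v=0$ is at least

$$
\tfrac16\,\epsilon^{1+t/2}\big(1+\operatorname{Var}Y(L_v)\big)^{-1/2}.
$$

After the last step the coordinate of the root is also zero, because the entries sum to zero. Multiplying these estimates proves the lemma. ∎
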